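# On the Global Convergence of Entropy Regularized Policy Gradient with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, in three steps, when an entropy bonus makes plain policy gradient find an optimal policy under linear function approximation. First, for every finite MDP and every feature map, policy gradient at temperature $\tau$ keeps its parameters within $O(1/\tau)$ of the origin. This needs no projection, realizability or exploring starts, and it holds when each gradient is estimated from one episode. With true gradients and a fixed temperature the parameters always converge, and they do so linearly for almost every reward function. Second, if the features represent the action values, REINFORCE with a slowly decaying temperature converges almost surely to the optimal unregularized value. We also identify its rate up to constant factors. Finally, we show that slow decay is necessary. For square-summable step sizes $\eta_t$ and non-increasing temperatures $\tau_t$, REINFORCE solves every realizable problem if and only if $\tau_t\to0$ and $\sum_t\eta_te^{-b/\tau_t}=\infty$ for all $b>0$.

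## 1. Introduction

In applications, policy gradient is run with parameters shared across states, gradients estimated from episodes, and an entropy bonus (Williams & Peng, 1991; Mnih et al., 2016). This paper asks whether that combination finds an optimal policy when the logits are linear in given features.

Much is known for tabular policies. Agarwal et al. (2021) proved asymptotic convergence with true gradients. Mei et al. (2020) obtained a $O(1/t)$ rate, and a linear rate under entropy regularization. They combined non-uniform Łojasiewicz inequalities with lower bounds on action probabilities along the trajectory. Li et al. (2021) showed that the unregularized method can nevertheless take exponential time. Ding et al. (2021) handled sampled gradients through an initial phase of large batches, and Lu et al. (2024) lowered the temperature in stages.

With features, guarantees in terms of approximation error exist for *natural* policy gradient (Agarwal et al., 2021; Cayci et al., 2024). For the plain gradient they have typically assumed a uniformly positive definite Fisher matrix (Liu et al., 2020), which log-linear policies on a finite MDP never have. Mei et al. (2023) and Lin et al. (2025) found that, without regularization, approximation error does not decide convergence even in bandits. They impose ordering conditions instead.

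The closest work is that of Chen et al. (2026), who prove linear convergence of the regularized gradient flow at a fixed temperature. They assume that soft action values are realizable. They also assume that the maximizers of every non-trivial linear function of the features form a null set of actions, which excludes finite action sets. As they explain, the obstacle is that the tabular lower bound on action probabilities treats each state separately, and this is impossible once parameters are shared.

We answer three questions. *(i)* Does entropy keep action probabilities away from zero for arbitrary features? *(ii)* Does a decaying temperature then lead to an optimal policy, even with sampled gradients? Restricted parametrizations, estimated gradients and decaying entropy in general MDPs were all left open by Mei et al. (2020). *(iii)* How much entropy is needed?

*First*, we prove that the parameters stay within $O(1/\tau)$ of the origin, with no assumption on the features. The regularized gradient is a weighted sum of corrections, one for each pair of actions, and each pulls the parameters toward a slab. We construct one smooth convex potential that no such sum can increase. The underlying phenomenon is classical. It appears in the perceptron cycling theorem (Block & Levin, 1970), in successive projections onto hyperplanes (Aharoni et al., 1984), and in toric differential inclusions (Craciun, 2015). Our contribution is the link to policy gradient, together with a potential that tolerates noise and a changing temperature.

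*Second*, we prove that REINFORCE with a slowly decaying bonus converges almost surely to the optimal value whenever the action values are realizable, or nearly so. The initial state may be fixed. To our knowledge, this is the first such guarantee for plain policy gradient with arbitrary realizable features.

*Third*, we prove a matching impossibility result, which yields a necessary and sufficient condition on the schedules. The condition has the form of Hajek's (1988) criterion for simulated annealing. Logarithmic temperatures are also familiar from Boltzmann exploration (Singh et al., 2000).

Section 2 fixes the setting, Sections 3 to 5 present the three results, and Section 6 concludes. All proofs are in the appendix.

## 2. Notations and Settings

Consider a finite MDP with $S$ states, $A\ge2$ actions, transition kernel $\mathcal P$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in[0,1)$ and an arbitrary initial distribution $\mu$. We write $V^\pi,Q^\pi,V^*,Q^*$ for the usual value functions, and $d_\mu^\pi(s)=(1-\gamma)\sum_k\gamma^k\Pr(s_k=s)$. States at which $d_\mu^\pi$ vanishes for every $\pi$ are discarded.

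Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. We assume that some action is sub-optimal, and let $\Delta$ be the smallest positive gap. Optimal actions need not be unique. Unmarked norms are Euclidean.

**Log-linear policies.** Given features $x(s,a)\in\mathbb R^n$, let $\pi_\theta(a|s)\propto\exp\langle x(s,a),\theta\rangle$. An index $i=(s,a,a')$ denotes a state and an ordered pair of actions. Put
$$m_i=x(s,a)-x(s,a'),\qquad Q_i=Q(s,a)-Q(s,a')\ \text{ for any function }Q .$$
We assume that $\|m_i\|\le1$ and that the $m_i$ span $\mathbb R^n$, with $n\ge1$. This loses no generality. Scaling the features only rescales the step sizes, and directions orthogonal to all $m_i$ neither affect the policy nor get updated.

**Entropy regularization.** For a temperature $\tau\ge0$, let $\tilde V^\pi$ be the value of $\pi$ under the rewards $r(s,a)-\tau\log\pi(a|s)$. Let $\tilde Q^\pi=r+\gamma\mathcal P\tilde V^\pi$ and $\tilde V^*=\max_\pi\tilde V^\pi$. The objective is $J_\tau(\theta)=\tilde V^{\pi_\theta}(\mu)$. With $h=\log A/(1-\gamma)$, we have
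$$0\le\tilde V^\pi-V^\pi\le\tau h,\qquad|\tilde Q_i^\pi-Q_i^\pi|\le\tau h,\qquad|Q_i^\pi|\le1/(1-\gamma).\tag{1}$$

**Condition number.** A *flat* is an intersection of some of the subspaces $m_i^\perp$. Both $\mathbb R^n$ and $\{0\}$ are flats. Let $P_E$ be the orthogonal projection onto $E$. Let $\kappa$ be the smallest nonzero value of $\|P_Em_i\|$ over flats $E$ and indices $i$, and set
$$\chi=(1+1/\kappa)^n .$$

**Approximation error.** Let
$$\varepsilon=\sup_\theta\min_w\max_i|Q_i^{\pi_\theta}-\langle m_i,w\rangle| .$$
The problem is *realizable* if $\varepsilon=0$. This means that the action values of log-linear policies are linear in the features, up to a state-dependent baseline. It is *soft realizable* at temperature $\tau$ if the same holds for $\tilde Q^{\pi_\theta}$. Linear MDPs (Jin et al., 2020) have both properties.

## 3. Entropy Regularized Policy Gradient

### 3.1 The Updates

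**Update 1** (True gradient). $\theta_{t+1}=\theta_t+\eta_t\nabla J_{\tau_t}(\theta_t)$.

**Update 2** (REINFORCE). Draw an independent length $T$ with $\Pr(T\ge k)=\gamma^k$. Run $\pi_{\theta_t}$ from $s_0\sim\mu$ up to step $T$, and set
$$\theta_{t+1}=\theta_t+\eta_t\Big(\sum_{k=0}^T\big[r(s_k,a_k)-\tau_t\log\pi_{\theta_t}(a_k|s_k)\big]\Big)\sum_{k=0}^T\nabla\log\pi_{\theta_t}(a_k|s_k).$$

Both updates have the form $\theta_{t+1}=\theta_t+\eta_t(g_t+\xi_t)$ with $g_t=\nabla J_{\tau_t}(\theta_t)$. For Update 1, $\xi_t=0$. We write $\mathbb E_t$ for expectation given the history before update $t$.

**Assumption 1** (Schedules). The temperatures $\tau_t\ge0$ are non-increasing, and $0<\eta_t\le\bar\eta$. For Update 2, also $\sum_t\eta_t^2<\infty$.

**Lemma 1** (Pairwise form). *For $i=(s,a,a')$, let $\lambda_i(\theta)=\frac{d_\mu^{\pi_\theta}(s)\pi_\theta(a|s)\pi_\theta(a'|s)}{2(1-\gamma)}$. Then*
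$$\nabla J_\tau(\theta)=\sum_i\lambda_i(\theta)\big(\tilde Q_i^{\pi_\theta}-\tau\langle m_i,\theta\rangle\big)m_i .\tag{2}$$
*There are positive constants $G,\beta,\sigma,c_0$ such that the following hold for all $\theta$ and all $\tau\le\tau_1$:*

- *$\|\nabla J_\tau(\theta)\|\le G$, and $J_\tau$ is $\beta$-smooth;*
- *$\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le\sigma^2$;*
- *$\lambda_i(\theta)\ge c_0e^{-(S+1)\|\theta\|}$ for all $i$.*

### 3.2 Bounded Parameters

#### 3.2.1 Bandits and the Planar Case

In a realizable bandit, (2) reads $\nabla J_\tau=F_\theta(w-\tau\theta)$. Here $F_\theta=\sum_i\lambda_i(\theta)m_im_i^\top$ is the Fisher matrix, and $w$ is a fixed vector representing the rewards. Small steps therefore cannot increase $\|\theta-w/\tau\|$. This is the mechanism of Mei et al. (2020, Lemma 11). In a post-training model, Huang et al. (2026) likewise confine exact updates of linear softmax policies to a ball.

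In an MDP the target $w$ moves with the policy, and without realizability there is no target. We keep only the following property.

**Definition 1.** A vector $g$ is *$B$-inward at $\theta$* if $g=\sum_i\omega_i(f_i-\langle m_i,\theta\rangle)m_i$ for some weights $\omega_i\ge0$ and numbers $|f_i|\le B$.

For $\tau>0$, (1) and (2) show that the gradient is $B$-inward with $B=\frac1{(1-\gamma)\tau}+h$.

No ball need be invariant under inward steps, because inside the slab $|\langle m_i,\theta\rangle|\le B$ the $i$-th term may have either sign. In the plane the repair is easy to see. Take a large disc, and wherever a slab crosses its boundary, cut off a cap with a chord parallel to $m_i$. The term of uncertain sign now runs along the boundary, and all other terms point inside.

#### 3.2.2 General Features

In higher dimensions, we make one such cut for every flat and smooth the result.

**Lemma 2** (Potential). *For each $R>0$ there is a convex, 1-Lipschitz, 1-smooth function $U_R:\mathbb R^n\to\mathbb R$ with the following properties.*

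*(a) $\|\theta\|-\frac12\le U_R(\theta)\le\|\theta\|+(\chi-1)R$. Also, $U_{R'}\le U_R+(\chi-1)(R'-R)$ for $R'\ge R$.*

*(b) If $g$ is $B$-inward at $\theta$ with weights $\omega_i$, and $R\ge B+\|g\|+1$, then*
$$U_R(\theta+g)\le U_R(\theta)-\sum_i\omega_i\,|\langle m_i,\nabla U_R(\theta+g)\rangle| .$$

The potential depends on the features alone. This matters because the weights $\lambda_i(\theta)$ can differ by exponentially large factors.

**Theorem 1** (No collapse). *Take any finite MDP and any features. Let Assumption 1 hold with $\tau_t>0$. Under either update, simultaneously for all $t\ge1$,*
$$\|\theta_t\|\le\|\theta_1\|+\chi\Big(\frac1{(1-\gamma)\tau_t}+h+\bar\eta G+1\Big)+Z .$$
*For Update 1, $Z=0$. For Update 2, $Z\ge0$ is a random variable with $\mathbb EZ\le2\Sigma+\Sigma^2/2$, where $\Sigma^2=\sigma^2\sum_t\eta_t^2$.*

Since $\pi_\theta(a|s)\ge e^{-\|\theta\|}/A$, a fixed temperature gives $\inf_{t,s,a}\pi_{\theta_t}(a|s)>0$ almost surely. This extends Lemma 16 of Mei et al. (2020) to arbitrary features, sampled gradients and arbitrary $\mu$, with an explicit bound.

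**Remark 1.** The proof uses only that the mean update is bounded and inward. It still applies if, in (2), $\tilde Q^{\pi_\theta}$ is replaced by any critic with the same range and $d_\mu^{\pi_\theta}$ by any state distribution. Both may be chosen adversarially from the past.

### 3.3 Convergence Rates at a Fixed Temperature

Small gradients are related to near-optimality through a bound on weighted least squares that does not depend on the weights. Bounds of this kind are classical (Stewart, 1989).

**Lemma 3.** *Suppose $\sum_i\omega_i(f_i-\langle m_i,u\rangle)m_i=0$, where all $\omega_i>0$ and $|f_i|\le B$. Then $\|u\|\le\chi B$. In particular, $\|u\|\le\chi\max_i|\langle m_i,u\rangle|$ for every $u$.*

Define
$$\operatorname{err}_\tau(\theta)=\max\Big\{\|V^*-V^{\pi_\theta}\|_\infty,\ \max_i|Q_i^*-\tau\langle m_i,\theta\rangle|\Big\},\qquad C(\theta)=c_0\chi^{-2}e^{-(S+1)\|\theta\|}.$$

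**Lemma 4** (Non-uniform Łojasiewicz). *For all $\theta$ and $\tau>0$,*
$$\|\nabla J_\tau(\theta)\|\ge C(\theta)\big[(1-\gamma)\operatorname{err}_\tau(\theta)-2\chi(\varepsilon+\tau h)\big].\tag{3}$$
*Under soft realizability, we also have*
$$\|\nabla J_\tau(\theta)\|^2\ge8\tau(1-\gamma)C(\theta)^2\big[\tilde V^*(\mu)-J_\tau(\theta)\big].\tag{4}$$

Theorem 1 bounds $C(\theta_t)$ from below, which gives the following result.

**Theorem 2.** *Use Update 1 with constant $\tau>0$ and constant $\eta\le1/\beta$.*

*(a) For every MDP, feature map and initialization, $\theta_t$ converges to a stationary point $\theta_\infty$, and*
$$\|V^*-V^{\pi_{\theta_\infty}}\|_\infty\le2\chi(\varepsilon+\tau h)/(1-\gamma).$$

*(b) For Lebesgue-almost every reward function and every initialization, $\|\theta_t-\theta_\infty\|$ decays geometrically.*

*(c) Under soft realizability, $c=\inf_tC(\theta_t)$ is positive, and for all $t\ge1$,*
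$$\tilde V^*(\mu)-J_\tau(\theta_t)\le\Big(\frac1{1-\gamma}+\tau h\Big)e^{-4\eta\tau(1-\gamma)c^2(t-1)} .$$

## 4. Decaying Entropy Regularization

We now remove the bias. Because the bound in Theorem 1 is linear in $1/\tau_t$, almost surely
$$\inf_{t\ge1}\ C(\theta_t)^2e^{b_0/\tau_t}>0,\qquad\text{where }b_0=\frac{2(S+1)\chi}{1-\gamma}.\tag{5}$$
Throughout this section either update may be used. We suppose that Assumption 1 holds, that $0<\tau_t\to0$, and that $\eta_t\le1/\beta$ for all large $t$. The last condition is automatic for Update 2.

### 4.1 Global Convergence

**Theorem 3.** *Suppose $\sum_t\eta_te^{-b_0/\tau_t}=\infty$. Then, from any initialization, $V^{\pi_{\theta_t}}(\mu)$ converges almost surely, and*
$$V^*(\mu)-\lim_{t\to\infty}V^{\pi_{\theta_t}}(\mu)\le\frac{2\chi\varepsilon}{1-\gamma}.$$
*If the right-hand side is less than $\Delta$, the limit equals $V^*(\mu)$. In particular, this holds for every realizable problem.*

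### 4.2 Convergence Rates

If the temperature also has no abrupt drops, the parameters can be located up to a bounded error.

**Theorem 4.** *Let the problem be realizable. Suppose that for some $b>b_0$,*
$$1/\tau_{t+1}-1/\tau_t=O(\eta_te^{-b/\tau_t}).\tag{6}$$
*Then there is a unique $w^*$ with $Q_i^*=\langle m_i,w^*\rangle$ for all $i$, and almost surely*
$$\theta_t=w^*/\tau_t+O(1),\qquad\|V^*-V^{\pi_{\theta_t}}\|_\infty=\Theta(e^{-\Delta/\tau_t}).$$

Thus the rescaled logits recover $Q^*$ up to a baseline. This includes states that an optimal policy never visits. After finitely many updates, the most probable action is optimal in every state.

**Remark 2.** Take $\eta_t\propto t^{-p}$, with $p\in(1/2,1)$ for Update 2 or $p\in[0,1)$ for Update 1. The schedule $\tau_t=\alpha\Delta/\log(t+1)$ satisfies (6) when $\alpha\Delta>b_0/(1-p)$, and then gives the rate $\Theta(t^{-1/\alpha})$. This is the exponent in the partial bandit result of Mei et al. (2020, Theorem 8). Their conjecture for a rescaled update with $\alpha<1$ is not addressed here.

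**Remark 3.** The choice $\eta_t=t^{-3/4}$, $\tau_t=1/\sqrt{\log(t+1)}$ satisfies (6) for every $b$. It solves every realizable problem without tuning.

## 5. Is Slow Decay Really Needed?

In the tabular case with exploring starts, true policy gradient reaches the optimum with no entropy at all (Agarwal et al., 2021). We show that an invertible linear change of the parameters is enough to make slow decay necessary. We use the convention $e^{-b/0}=0$.

### 5.1 Lower Bound

**Theorem 5** (Lower bound). *Let Assumption 1 hold, and suppose $\sum_t\eta_te^{-b/\tau_t}<\infty$ for some $b>0$. Fix either update and any $\delta\in(0,1)$. There is a realizable problem with two states, two actions, $n=2$ and $\min_s\mu(s)>0$ on which the following holds.*

*Started from the uniform policy, with probability at least $1-\delta$, the update keeps the probability of a sub-optimal action bounded away from zero forever. If $\sum_t\eta_t=\infty$, that probability tends to one on the same event.*

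In the construction, learning the right action in a frequent state suppresses the right action in a rare state. The suppressed action is then too improbable for its own gradient to restore it.

### 5.2 A Necessary and Sufficient Condition

**Theorem 6.** *Let $\eta_t>0$ be square-summable, and let $\tau_t\ge0$ be non-increasing. The following are equivalent.*

*(a) On every realizable problem and from every initialization, Update 2 satisfies $V^{\pi_{\theta_t}}(\mu)\to V^*(\mu)$ almost surely.*

*(b) $\tau_t\to0$, and $\sum_t\eta_te^{-b/\tau_t}=\infty$ for every $b>0$.*

In particular, unregularized REINFORCE fails on some realizable problem, and so does every polynomially decaying bonus. For $\eta_t=t^{-3/4}$, the schedule $\tau_t=\alpha/\log(t+1)$ is the borderline. It solves any given realizable problem once $\alpha$ is large, but no single $\alpha$ solves them all.

## 6. Conclusions and Future Work

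With linear features, entropy regularization decides whether policy gradient is guaranteed to reach the optimum. It confines the parameters to a region of size $O(1/\tau)$, where the Fisher matrix is controlled. Realizability is then sufficient for global convergence exactly when the temperature vanishes slowly enough.

These results concern convergence rather than efficiency. The constant $\chi$ is exponential in $n$, and it enters the rates through an exponent. Theorem 5 shows that $b_0$ must depend on the features, but the best dependence is open. The proofs also rely on having finitely many fixed feature differences, so continuous state spaces and learned features are not covered.

## Appendix A. Proofs

The known results used below, (B1) to (B6), are stated in Appendix B.

### A.1 Proofs for Section 3

**Proof of Lemma 1.** By (B1) and the chain rule,
$$\nabla J_\tau(\theta)=\frac1{1-\gamma}\sum_sd_\mu^{\pi_\theta}(s)\operatorname{Cov}_{a\sim\pi_\theta(\cdot|s)}\big(\tilde Q^{\pi_\theta}(s,a)-\tau\log\pi_\theta(a|s),\ x(s,a)\big).$$
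A covariance equals half the expected product of the differences between two independent draws. Since $\log\pi_\theta(a|s)-\log\pi_\theta(a'|s)=\langle m_i,\theta\rangle$, this gives (2).

The expected absolute value of this log-ratio is at most $2\log A$. Together with (1), this bounds the gradient. Smoothness follows from (B1), because the logits are linear in $\theta$.

For Update 2, $J_\tau(\theta)$ is the expectation of $\sum_{k\le T}[r(s_k,a_k)-\tau\log\pi_\theta(a_k|s_k)]$. Given $T$, this expectation is a finite sum. Its gradient is the conditional mean of the estimator, minus $\tau\sum_{k\le T}\mathbb E\nabla\log\pi_\theta(a_k|s_k)$, and the latter sum is zero.

Each $\nabla\log\pi_\theta(a|s)$ is a convex combination of the $m_i$, so it has norm at most 1. Also $p\log^2p\le1$ on $[0,1]$. Hence, given $T$, the estimator has second moment at most $2(1+\tau_1^2A)(T+1)^4$. This bound is integrable and does not depend on $\theta$. It justifies averaging the gradients over $T$, and it provides $\sigma$.

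Finally, each state is reached from the support of $\mu$ along a path of at most $S-1$ steps with positive discounted weight. Apply $\pi_\theta(a|s)\ge e^{-\|\theta\|}/A$ to the actions on this path and to the two policy factors in $\lambda_i$. This gives the lower bound on $\lambda_i$. ∎

**Proof of Lemma 2.** Let $\rho_j=(1+1/\kappa)^j-1$. Then $\rho_0=0$, $\rho_n=\chi-1$ and $\kappa(\rho_{j+1}-\rho_j)=1+\rho_j$. Define
$$N_R(\theta)=\max_{E\text{ flat}}\sqrt{\|P_E\theta\|^2+R^2\rho_{\operatorname{codim}E}^2},$$
and call $E$ *active* at $\theta$ if it attains the maximum.

The function $N_R$ is positive, convex and 1-Lipschitz in $\theta$. It is $(\chi-1)$-Lipschitz in $R$, and $\|\theta\|\le N_R(\theta)\le\|\theta\|+(\chi-1)R$.

*Claim.* If $E$ is active at $\theta$ and has codimension $j$, then $p=P_E\theta$ satisfies
$$\|\theta-p\|\le R\rho_j,\qquad\text{and}\qquad\langle m_i,p\rangle>0\ \Longrightarrow\ \langle m_i,\theta\rangle\ge R .\tag{7}$$

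Comparing $E$ with $\mathbb R^n$ gives $\|p\|^2+R^2\rho_j^2\ge\|\theta\|^2$, which is the first statement.

For the second, let $\langle m_i,p\rangle>0$. Then $P_Em_i\ne0$. The flat $E'=E\cap m_i^\perp$ is the orthogonal complement of $P_Em_i$ within $E$, and it has codimension $j+1$. Comparing $E$ with $E'$ gives
$$\frac{\langle m_i,p\rangle^2}{\|P_Em_i\|^2}=\|P_E\theta\|^2-\|P_{E'}\theta\|^2\ge R^2(\rho_{j+1}^2-\rho_j^2)\ge R^2(\rho_{j+1}-\rho_j)^2 .$$
Therefore $\langle m_i,p\rangle\ge\kappa R(\rho_{j+1}-\rho_j)=R(1+\rho_j)$. It follows that $\langle m_i,\theta\rangle\ge\langle m_i,p\rangle-\|\theta-p\|\ge R$, which proves the claim.

Now define
$$U_R(\theta)=\min_y\big\{N_R(y)+\tfrac12\|\theta-y\|^2\big\}.$$
By (B3), $U_R$ is convex and 1-smooth, and $v=\nabla U_R(\theta)$ is a subgradient of $N_R$ at $\theta-v$. In particular, $\|v\|\le1$. Since $N_R$ is 1-Lipschitz, $N_R-\frac12\le U_R\le N_R$. The Lipschitz dependence on $R$ passes to the minimum. This proves (a).

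A subgradient of $N_R$ at $y$ is a convex combination of the vectors $P_Ey/N_R(y)$ with $E$ active at $y$. If $\langle m_i,v\rangle>0$, one of these vectors has positive inner product with $m_i$. Then (7) gives $\langle m_i,\theta-v\rangle\ge R$. Hence, for every $\theta$,
$$\langle m_i,\nabla U_R(\theta)\rangle>0\ \Longrightarrow\ \langle m_i,\theta\rangle\ge R .\tag{8}$$

For (b), let $v=\nabla U_R(\theta+g)$. If $\langle m_i,v\rangle>0$, then (8) gives $\langle m_i,\theta\rangle\ge R-\|g\|\ge B+1$. If $\langle m_i,v\rangle<0$, the same argument applies to $-m_i$, which is also a feature difference. In all cases,
$$(f_i-\langle m_i,\theta\rangle)\langle m_i,v\rangle\le-|\langle m_i,v\rangle| .$$
Multiply by $\omega_i$ and sum over $i$. Convexity gives $U_R(\theta+g)\le U_R(\theta)+\langle v,g\rangle$, and (b) follows. ∎

**Proof of Theorem 1.** Let $R_t=\frac1{(1-\gamma)\tau_t}+h+\bar\eta G+1$, which is non-decreasing in $t$. Put
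$$v_t=\nabla U_{R_t}(\theta_t+\eta_tg_t),\qquad\zeta_t=\eta_t\langle v_t,\xi_t\rangle+\tfrac12\eta_t^2\|\xi_t\|^2 .$$
The step $\eta_tg_t$ is $\big(\frac1{(1-\gamma)\tau_t}+h\big)$-inward at $\theta_t$ and has norm at most $\bar\eta G$. Smoothness and Lemma 2(b) give
$$U_{R_t}(\theta_{t+1})\le U_{R_t}(\theta_t+\eta_tg_t)+\zeta_t\le U_{R_t}(\theta_t)+\zeta_t .$$
Summing and using Lemma 2(a),
$$\|\theta_t\|-\tfrac12\le U_{R_t}(\theta_t)\le\|\theta_1\|+(\chi-1)R_t+\sum_{k<t}\zeta_k .$$
Since $R_t\ge1$, the stated bound holds with
$$Z=\sup_t\Big|\sum_{k<t}\eta_k\langle v_k,\xi_k\rangle\Big|+\frac12\sum_k\eta_k^2\|\xi_k\|^2 .$$
The vector $v_k$ is determined before update $k$ and has norm at most 1. So the first sum is a martingale with second moment at most $\Sigma^2$. Doob's $L^2$ inequality yields $\mathbb EZ\le2\Sigma+\Sigma^2/2$. ∎

**Proof of Lemma 3.** Take $R>B$, let $E$ be active at $u$ for $N_R$, and put $p=P_Eu$. Taking the inner product of the hypothesis with $p$ gives
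$$\sum_i\omega_i(f_i-\langle m_i,u\rangle)\langle m_i,p\rangle=0 .$$
By (7), every term with $\langle m_i,p\rangle\ne0$ is strictly negative. So there is no such term, and $p=0$ because the $m_i$ span $\mathbb R^n$. The first part of (7) now gives $\|u\|\le\chi R$. Let $R\downarrow B$. For the last statement, take $f_i=\langle m_i,u\rangle$. ∎

**Proof of Lemma 4.** By Lemmas 1 and 3, for every $u$,
$$u^\top F_\theta u\ge\min_i\lambda_i(\theta)\cdot\max_i\langle m_i,u\rangle^2\ge C(\theta)\|u\|^2 .$$

Write $\pi=\pi_\theta$ and $\Gamma=2\chi(\varepsilon+\tau h)+\|\nabla J_\tau(\theta)\|/C(\theta)$. Choose $w$ with $|Q_i^\pi-\langle m_i,w\rangle|\le\varepsilon$ for all $i$. By (1), the numbers $f_i=\tilde Q_i^\pi-\langle m_i,w\rangle$ satisfy $|f_i|\le\varepsilon+\tau h$. By Lemma 3, the vector $u=F_\theta^{-1}\sum_i\lambda_if_im_i$ has norm at most $\chi(\varepsilon+\tau h)$.

Equation (2) reads $\nabla J_\tau(\theta)=F_\theta(w+u-\tau\theta)$. Therefore
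$$|Q_i^\pi-\tau\langle m_i,\theta\rangle|\le\varepsilon+\chi(\varepsilon+\tau h)+\frac{\|\nabla J_\tau(\theta)\|}{C(\theta)}\le\Gamma-\tau\log A .\tag{9}$$
For $i=(s,a,a')$ we have $\langle m_i,\theta\rangle\le-\log\pi(a'|s)$. Averaging (9) over $a'\sim\pi(\cdot|s)$ thus gives $Q^\pi(s,a)-V^\pi(s)\le\Gamma$. By (B2), $\|V^*-V^\pi\|_\infty\le\Gamma/(1-\gamma)$.

It follows that $0\le Q^*-Q^\pi\le\gamma\Gamma/(1-\gamma)$. Combining this with (9) gives $|Q_i^*-\tau\langle m_i,\theta\rangle|\le\Gamma/(1-\gamma)$. This proves (3).

Under soft realizability, $\tilde Q_i^\pi=\langle m_i,\tilde w\rangle$ for some $\tilde w$, and $\nabla J_\tau(\theta)=F_\theta(\tilde w-\tau\theta)$. So in each state the entries of $\tilde Q^\pi(s,\cdot)/\tau-\langle x(s,\cdot),\theta\rangle$ lie in an interval of length $\|\nabla J_\tau(\theta)\|/(\tau C(\theta))$. Apply the two inequalities in (B1), subtracting the midpoint of this interval. This gives (4). ∎

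**Proof of Theorem 2.** Smoothness gives
$$J_\tau(\theta_{t+1})-J_\tau(\theta_t)\ge\tfrac\eta2\|g_t\|^2 .\tag{10}$$

(a) The function $J_\tau$ is real-analytic, and the iterates are bounded by Theorem 1. By (10) and (B5), they converge. Since $g_t\to0$, the limit is stationary, and (3) gives the bound.

(b) Let $\nu_\theta(s,a)=d_\mu^{\pi_\theta}(s)\pi_\theta(a|s)/(1-\gamma)$, which is positive. Then $J_\tau(\theta)$ equals $\langle\nu_\theta,r\rangle$ plus a term that does not involve $r$.

We have $\log\nu_\theta(s,a)-\log\nu_\theta(s,a')=\langle m_i,\theta\rangle$, and the $m_i$ span $\mathbb R^n$. So the derivative of $\theta\mapsto\nu_\theta$ is injective. Its transpose is the derivative of $\nabla J_\tau(\theta)$ with respect to $r$, which is therefore surjective. By (B6), for almost every $r$, all stationary points have an invertible Hessian.

For such $r$, there are $c_1,c_2>0$ such that, for all large $t$,
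$$\|g_t\|^2\ge c_1\|\theta_t-\theta_\infty\|^2\ge c_2\big[J_\tau(\theta_\infty)-J_\tau(\theta_t)\big].$$
By (10), the bracket decays geometrically. By (10) again, so does $\|g_t\|^2$, and hence so does $\|\theta_t-\theta_\infty\|$.

(c) Theorem 1 gives $c>0$. By (4) and (10), each step multiplies the gap by at most $1-4\eta\tau(1-\gamma)c^2$. The initial gap is at most $\frac1{1-\gamma}+\tau h$. ∎

### A.2 Proofs for Section 4

**Proof of Theorem 3.** Lowering the temperature from $\tau_t$ to $\tau_{t+1}$ reduces the objective by at most $h(\tau_t-\tau_{t+1})$. Once $\eta_t\le1/\beta$, smoothness gives
$$\mathbb E_tJ_{\tau_{t+1}}(\theta_{t+1})\ge J_{\tau_t}(\theta_t)+\tfrac{\eta_t}2\|g_t\|^2-\tfrac\beta2\eta_t^2\,\mathbb E_t\|\xi_t\|^2-h(\tau_t-\tau_{t+1}).$$
The last two terms are summable, and the objective is bounded. By (B4), almost surely $J_{\tau_t}(\theta_t)$ converges and
$$\sum_t\eta_t\|g_t\|^2<\infty .\tag{11}$$
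Since $\tau_t\to0$, (1) shows that $V^{\pi_{\theta_t}}(\mu)$ converges too.

By (5) and the hypothesis, $\sum_t\eta_tC(\theta_t)^2=\infty$. In view of (11), $\|g_t\|/C(\theta_t)\to0$ along a subsequence. On this subsequence, (3) gives
$$\limsup\operatorname{err}_{\tau_t}(\theta_t)\le2\chi\varepsilon/(1-\gamma).$$
This proves the bound.

Suppose the right-hand side is less than $\Delta$. Comparing a sub-optimal action $a'$ with an optimal action in the same state gives
$$\pi_{\theta_t}(a'|s)\le\exp\big(-[\Delta-\operatorname{err}_{\tau_t}(\theta_t)]/\tau_t\big).$$
This tends to zero along the subsequence. By (B2), the limiting value is $V^*(\mu)$. ∎

**Proof of Theorem 4.** We first show that the parameters return infinitely often to a neighbourhood of $w^*/\tau_t$, and then that they cannot stray far from it. All statements hold almost surely.

*Step 1: returns.* Summing (6) and using $1/\tau_t\to\infty$ gives $\sum_t\eta_te^{-b/\tau_t}=\infty$. Since $b>b_0$, (5) implies $\sum_t\eta_t\tau_t^2C(\theta_t)^2=\infty$. By (11), $\|g_t\|\le\tau_tC(\theta_t)$ for infinitely many $t$. At these times, (3) gives
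$$\operatorname{err}_{\tau_t}(\theta_t)\le K_0\tau_t,\qquad K_0=(2\chi h+1)/(1-\gamma).$$
So $(Q_i^*)_i$ is a limit of points in the subspace $\{(\langle m_i,w\rangle)_i:w\in\mathbb R^n\}$, and hence belongs to it. This defines $w^*$, which is unique because the $m_i$ span $\mathbb R^n$.

Put $\psi_t=\theta_t-w^*/\tau_t$. By Lemma 3, $\|\psi_t\|\le\chi K_0$ infinitely often.

*Step 2: the policy when $\psi_t$ is bounded.* For $i=(s,a,a')$ with $a'$ optimal,
$$\frac{\pi_{\theta_t}(a|s)}{\pi_{\theta_t}(a'|s)}=\exp\big(-\Delta(s,a)/\tau_t+\langle m_i,\psi_t\rangle\big).$$
Thus, on any set of times where $\psi_t$ is bounded, $\pi_{\theta_t}(a|s)=\Theta(e^{-\Delta(s,a)/\tau_t})$. By (B2), on such a set,
$$\|V^*-V^{\pi_{\theta_t}}\|_\infty=\Theta(e^{-\Delta/\tau_t}).\tag{12}$$
It remains to show that $\psi_t$ is bounded over all times.

*Step 3: drift of the potential.* Let $R=h+\bar\eta G+2$, $U=U_R$ and $K=\chi K_0+4\chi R$. By Step 1 and Lemma 2(a), $U(\psi_t)\le K$ infinitely often. We have
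$$\psi_{t+1}=\psi_t+\eta_tg_t+\eta_t\xi_t-(1/\tau_{t+1}-1/\tau_t)\,w^* .$$
Put $v_t=\nabla U(\psi_t+\eta_tg_t)$ and $\zeta_t=\eta_t\langle v_t,\xi_t\rangle+\frac12\eta_t^2\|\xi_t\|^2$. The partial sums of $\zeta_t$ consist of an $L^2$-bounded martingale and a non-negative series with finite mean. Hence $\sum_t\zeta_t$ converges and $\eta_t\xi_t\to0$.

We claim that for all large $t$,
$$K\le U(\psi_t)\le K+R+1\quad\Longrightarrow\quad U(\psi_{t+1})\le U(\psi_t)+\zeta_t .\tag{13}$$
Under the premise, $\psi_t$ is bounded. So for large $t$, (12) gives $\|V^*-V^{\pi_{\theta_t}}\|_\infty\le\tau_t$. By (1), the numbers $f_i=(\tilde Q_i^{\pi_{\theta_t}}-Q_i^*)/\tau_t$ then satisfy $|f_i|\le h+1$. By (2),
$$\eta_tg_t=\sum_i\eta_t\tau_t\lambda_i(\theta_t)\,(f_i-\langle m_i,\psi_t\rangle)\,m_i ,$$
so this step is $(h+1)$-inward at $\psi_t$.

The premise and Lemma 2(a) also show that $y=\psi_t+\eta_tg_t$ has norm at least $2\chi R$. By convexity,
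$$\|v_t\|\,\|y\|\ge U(y)-U(0)\ge\|y\|-\chi R,$$
so $\|v_t\|\ge\frac12$. Lemmas 2(b) and 3, together with the smoothness and Lipschitz continuity of $U$, now give
$$U(\psi_{t+1})\le U(\psi_t)-\frac{\eta_t\tau_t\min_i\lambda_i(\theta_t)}{2\chi}+\|w^*\|\Big(\frac1{\tau_{t+1}}-\frac1{\tau_t}\Big)+\zeta_t .$$
By Lemma 1 and (5), $\min_i\lambda_i(\theta_t)$ is at least a positive multiple of $e^{-b_0/(2\tau_t)}$. By (6), the negative term therefore eventually outweighs the term containing $w^*$. This proves (13).

*Step 4: trapping.* Choose a time $t_0$ with $U(\psi_{t_0})\le K$, so large that the following hold from $t_0$ on:

- implication (13) is valid;
- every sum of consecutive terms $\zeta_t$ is at most 1;
- $\|\psi_{t+1}-\psi_t\|\le R$.

Any later excursion of $U(\psi_t)$ above $K$ starts at a value of at most $K+R$. By induction using (13), it stays at or below $K+R+1$ throughout. Hence $\psi_t$ is bounded, and (12) gives the rate. ∎

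### A.3 Proofs for Section 5

**Proof of Theorem 5.**

*The problem.* Let $\gamma=0$, with states $\{1,2\}$, actions $\{0,1\}$ and $\mu=(1-q,q)$. The number $q\in(0,\frac12]$ is chosen last. Put $k=4b+2$ and $\ell=1/(k+1)$, and set
$$x(s,0)=0,\qquad x(1,1)=\ell\,(1,0),\qquad x(2,1)=\ell\,(k,1),$$
$$r(1,a)=a,\qquad r(2,a)=1-a .$$
The two nonzero features are linearly independent, so the problem is realizable. Action 1 is sub-optimal in state 2. We start from $\theta_1=0$.

Write $(y_t,z_t)=\ell\theta_t$. The logit of action 1 is $y_t$ in state 1 and $u_t=ky_t+z_t$ in state 2. Let $\phi(y)=1/(1+e^{-y})$. Below, $c,C,C'$ denote positive constants that may change from line to line. They may depend on the schedules, $b$ and $\delta$, but not on $q$ or $t$.

*The dynamics.* Update 2 reads
$$(y_{t+1},z_{t+1})=(y_t,z_t)+\ell^2\eta_t\big[X_t\,(1,0)+Y_t\,(k,1)\big].$$
For the sampled pair $(s,a)$, consider $[r(s,a)-\tau_t\log\pi_{\theta_t}(a|s)]\,[a-\pi_{\theta_t}(1|s)]$. This quantity is $X_t$ if $s=1$ and $Y_t$ if $s=2$, and the other variable is zero. Direct computation gives
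$$\mathbb E_tX_t=(1-q)\,\phi'(y_t)(1-\tau_ty_t),\qquad\mathbb E_tX_t^2\le C,$$
$$\mathbb E_t|Y_t|=q\,\phi'(u_t)\big(1-\tau_t\log\phi'(u_t)\big)\le Cq\,e^{-u_t/2}.\tag{14}$$
For Update 1, replace $X_t$ and $Y_t$ by their conditional means. The formula for $\mathbb E_tX_t$ and both upper bounds remain valid.

Define
$$\bar y_t=\sum_{j<t}\ell^2\eta_j\,\mathbb E_jX_j,\qquad M_t=\sum_{j<t}\ell^2\eta_j(X_j-\mathbb E_jX_j),\qquad W_t=\sum_{j<t}\ell^2\eta_j|Y_j| .$$
By Doob's inequality there is $\bar M$, independent of $q$, with $\Pr(\sup_t|M_t|>\bar M)\le\delta/2$. For Update 1, $M_t=0$.

Let $t_*$ be the first time at which $|M_t|>\bar M$ or $W_t>1$. For $t<t_*$,
$$|y_t-\bar y_t|\le\bar M+k,\qquad|z_t|\le1 .$$

*A pathwise bound.* The increments of $\bar y_t$ have size at most $C\eta_t\le C\bar\eta$, and they are negative only when $y_t>0$. Hence $\bar y_t\ge-C$ and $y_t\ge-C$ for $t<t_*$. In particular, $\phi'(y_t)\ge ce^{-y_t}$ at these times.

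Let $\Phi_t=e^{-2b\bar y_t}$, and consider a time $t<t_*$. There are two cases.

*Case (a): $\tau_ty_t\le\frac12$.* Then $\bar y_{t+1}-\bar y_t\ge c\eta_te^{-y_t}$. Since the increments are bounded, this gives $\Phi_t-\Phi_{t+1}\ge c\eta_te^{-(2b+1)y_t}$.

*Case (b): $\tau_ty_t>\frac12$.* Then $y_t>0$ and $e^{-2by_t}\le e^{-b/\tau_t}$. So both $|\Phi_{t+1}-\Phi_t|$ and $\eta_te^{-(2b+1)y_t}$ are at most $C\eta_te^{-b/\tau_t}$.

Thus there are $C,C'$ such that, in both cases,
$$\eta_te^{-(2b+1)y_t}\le C(\Phi_t-\Phi_{t+1})+C'\eta_te^{-b/\tau_t}.\tag{15}$$
Summing, and using $\Phi_1=1$ and the hypothesis of the theorem, we obtain
$$\sum_{t<t_*}\eta_te^{-(2b+1)y_t}\le C .\tag{16}$$

*Conclusion.* For $t<t_*$ we have $u_t/2\ge(2b+1)y_t-\frac12$. The event $\{t<t_*\}$ is determined before update $t$. So (14) and (16) give $\mathbb EW_{t_*}\le Cq$.

Choose $q$ with $Cq\le\delta/2$. By Markov's inequality and the choice of $\bar M$, we get $\Pr(t_*=\infty)\ge1-\delta$. On this event $u_t\ge-C$ for all $t$, so $\pi_{\theta_t}(1|2)$ is bounded away from zero.

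On the same event, (15) shows that $\Phi_t$ is non-increasing up to summable terms, so it converges. If $\sum_t\eta_t=\infty$, (16) forces the limit to be zero. Then $y_t\to\infty$, so $u_t\to\infty$ and $\pi_{\theta_t}(1|2)\to1$. ∎

**Proof of Theorem 6.** Under (b) every $\tau_t$ is positive, and Theorem 3 gives (a).

Conversely, suppose $\tau_t\not\to0$. By Theorem 1 the parameters are almost surely bounded. Sub-optimal actions then keep probabilities bounded away from zero, so (a) fails. If instead the series converges for some $b$, then (a) fails by Theorem 5. ∎

## Appendix B. Supporting Results

**(B1)** (Mei et al., 2020, Lemmas 7, 10, 14 and 27, and the proof of Lemma 15.) As a function of the table of logits, $\tilde V^\pi(\mu)$ is smooth with constant $(8+\tau(4+8\log A))/(1-\gamma)^3$. Its partial derivative in the logit of $(s,a)$ is
$$\frac{d_\mu^\pi(s)\pi(a|s)}{1-\gamma}\big[\tilde Q^\pi(s,a)-\tau\log\pi(a|s)-\tilde V^\pi(s)\big].$$
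For $\tau>0$,
$$\tilde V^*(\mu)-\tilde V^\pi(\mu)\le\frac\tau{1-\gamma}\max_s\mathrm{KL}\big(\pi(\cdot|s)\,\big\|\,\operatorname{softmax}(\tilde Q^\pi(s,\cdot)/\tau)\big).$$
For all vectors $z,z'$ and all $c\in\mathbb R$,
$$\mathrm{KL}(\operatorname{softmax}z\,\|\operatorname{softmax}z')\le\tfrac12\|z'-z-c\mathbf 1\|_\infty^2 .$$

**(B2)** (Performance difference; Kakade & Langford, 2002.) For every policy $\pi$,
$$\|V^*-V^\pi\|_\infty\le\max_{s,a}\,[Q^\pi(s,a)-V^\pi(s)]/(1-\gamma).$$
With $D=\max_s\sum_a\pi(a|s)\Delta(s,a)$, we also have $D\le\|V^*-V^\pi\|_\infty\le D/(1-\gamma)$.

**(B3)** (Moreau envelope; Rockafellar & Wets, 1998.) If $N:\mathbb R^n\to\mathbb R$ is convex, then $U(\theta)=\min_y\{N(y)+\frac12\|\theta-y\|^2\}$ is convex and has a 1-Lipschitz gradient. Moreover, $\nabla U(\theta)\in\partial N(\theta-\nabla U(\theta))$.

**(B4)** (Robbins & Siegmund, 1971.) Let $Y_t,p_t,q_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le Y_t-p_t+q_t$ and $\sum_tq_t<\infty$ almost surely. Then almost surely $Y_t$ converges and $\sum_tp_t<\infty$.

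**(B5)** (Absil et al., 2005, Theorem 3.2.) Let $f$ be real-analytic and $c>0$. Suppose that $f(\theta_{t+1})-f(\theta_t)\ge c\|\nabla f(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|$ for all $t$, and that $f(\theta_{t+1})=f(\theta_t)$ implies $\theta_{t+1}=\theta_t$. Then either $\|\theta_t\|\to\infty$ or $\theta_t$ converges.

**(B6)** (Transversality; Guillemin & Pollack, 1974.) If a smooth map $(\theta,r)\mapsto\Psi(\theta,r)\in\mathbb R^n$ has a surjective derivative everywhere, then for almost every $r$, zero is a regular value of $\Psi(\cdot,r)$.
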